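\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pomega}{\mathcal{P}_{\Omega}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tnn}[1]{\lVert#1\rVert_{\circledast}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\bdiag}{bdiag}

\begin{document}

\title{The Sharp Sampling Threshold for Deterministic Tensor Completion via the Tensor Nuclear Norm}
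\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forecasting a multidimensional time series amounts to completing a tensor whose missing entries are not random. For such patterns, Shu, Li, Jin and Wang showed that \textit{Tensor Nuclear Norm} (TNN) minimization is exact when every horizontal and lateral sub-tensor misses a fraction less than $1/(2\mu r(r_s+1))$ of its entries. Here $\mu$ is the incoherence, $r$ the tubal rank and $r_s$ the multi-rank sum. For matrices, the best earlier bound that we know of is $1/(4\mu r)$. This paper determines the threshold: it is $(\sqrt2-1)/(\mu r)$. Below it, recovery is exact for every sampling pattern and stable under approximate low-rankness. No larger constant is valid, either for matrices or for tensors of any prescribed tubal rank. We also find the boundary of the recovery region when the two modes lose different amounts of leverage. The proof combines a trace inequality for sparse matrices with the Fuchs--van de Graaf inequalities and needs no dual certificate. For the \textit{Temporal Convolution Tensor Nuclear Norm} (TCTNN) model, the same tools enlarge the bound on the exact forecast horizon by a factor of at least $r_s+1$.
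\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{emperature} fields, origin--destination flows and videos produce an array of measurements at each time step, and stacking these arrays gives a tensor. The gaps in such a tensor tend to be structured. A broken sensor removes a run of consecutive values, and in forecasting all of the last time slices are unknown. Guarantees that assume random sampling do not cover these situations. One needs a theory that holds for a fixed pattern of observations.

Shu et al.\ \cite{shu2025} developed such a theory for \textit{Tensor Nuclear Norm} (TNN) minimization in the t-SVD framework. They measure a sampling set $\Omega$ by $\rho(\Omega)$, the smallest observed fraction of any horizontal or lateral sub-tensor. Their main theorem guarantees exact recovery when
\begin{equation}\label{eq:old}
\rho(\Omega)>1-\frac{1}{2\mu r(r_s+1)},
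\end{equation}
where $\mu$, $r$ and $r_s$ are the incoherence, tubal rank and multi-rank sum of the target. From it they derive a horizon up to which their \textit{Temporal Convolution Tensor Nuclear Norm} (TCTNN) model predicts exactly.

The number $r_s$ adds up the ranks of all Fourier slices, so it can be very large. Results for matrices indicate that it is unnecessary: the theorems of Liu et al.\ \cite{liu2021} give the condition $\rho(\Omega)>1-1/(4\mu r)$. In the other direction, an all-ones matrix observed on two diagonal blocks of equal size has many rank-one completions, which suggests $1/2$ as the limiting constant. To our knowledge, the point at which the convex program actually stops working has not been identified, even for matrices.

We show that the constant is $\sqrt2-1\approx0.414$. The contributions are as follows.

\begin{itemize}
\item TNN minimization is exact whenever
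\[
\rho(\Omega)>1-\frac{\sqrt2-1}{\mu r}
\]
(Theorem~\ref{thm:main}). This follows from a finer condition $\Psi(\alpha,\beta)<1$ on the leverage of the missing entries (Theorem~\ref{thm:lev}), which also gives an error bound for approximately low-rank data.
\item Both conditions are sharp (Theorem~\ref{thm:sharp}). Every constant above $\sqrt2-1$ admits a counterexample of each tubal rank, and also a matrix counterexample.
\item The TCTNN model, with series length $t$ and kernel size $k$, predicts exactly for horizons $h<k/((1+\sqrt{k/t})\mu_\T r_\T)$, where $\mu_\T$ and $r_\T$ refer to the temporal convolution tensor (Theorem~\ref{thm:pred}). This constant is optimal for each integer ratio $t/k$ (Proposition~\ref{prop:predsharp}).
\end{itemize}

Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:dtc} states the completion results, Section~\ref{sec:pred} treats prediction, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

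\section{Related Works}\label{sec:rel}

\subsection{Deterministic completion theory}
Completion from random samples goes back to Cand\`es and Recht \cite{candes2009}, and recent preprints obtain the optimal order of the sample size \cite{yan2026,hariri2026}. Worst-case patterns with few bad entries in each row and column were studied for sparse plus low-rank decomposition by Chandrasekaran et al.\ \cite{chandra2011}. Hsu et al.\ \cite{hsu2011} and Chen et al.\ \cite{chen2013} raised the tolerated fraction to order $1/(\mu r)$, and the latter paper covers erasures. Liu et al.\ \cite{liu2021} introduced the isomeric condition and the relative condition number. Their Theorems 3.4 and 4.2 together give the constant $1/4$.

Shu et al.\ \cite{shu2025} carried the minimum sampling ratio over to tensors and obtained \eqref{eq:old}. Matrix results can also be transferred to tensors through the block circulant representation, as is done in Appendix~\ref{app:main}. The order $1/(\mu r)$ should therefore be credited to the matrix literature. What we add is the exact threshold, with both a larger sufficient region and matching counterexamples. Table~\ref{tab:comp} compares the bounds.

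A related sharp constant is due to Saunderson et al.\ \cite{saunderson2012}. They proved that trace minimization recovers a positive semidefinite matrix with unknown diagonal if all its leverage scores are below $1/2$. Our matrix counterexamples hide only diagonal entries, so the value $1/2$ does not extend to nuclear norm minimization over general matrices.

Our argument borrows the null space criterion of Recht et al.\ \cite{recht2008} and the fidelity inequalities of Fuchs and van de Graaf \cite{fuchs1999}, one of which rests on the Powers--St{\o}rmer inequality \cite{powers1970}. The first step of our trace inequality is a weighted relative of the spectral norm bounds for sparse matrices in \cite{chandra2011,hsu2011}. Leverage scores were used for nonuniform random sampling in \cite{chen2015}.

\begin{table}[t]
\caption{Missing fraction $1-\rho(\Omega)$ below which nuclear norm minimization is guaranteed to be exact}\label{tab:comp}
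\centering
\begin{tabular}{lll}
\toprule
Reference & Data & Bound\\
\midrule
Shu et al.\ \cite{shu2025} & tensors & $1/(2\mu r(r_s+1))$\\
Liu et al.\ \cite{liu2021} & matrices & $1/(4\mu r)$\\
Theorem~\ref{thm:main} & both & $(\sqrt2-1)/(\mu r)$, sharp\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Time series prediction via matrix/tensor completion}
A series can be forecast by embedding it in a structured matrix and completing that matrix. Gillard and Usevich \cite{gillard2018} analyzed the Hankel embedding. Liu and Zhang \cite{liu2023} used convolution matrices in their \textit{Convolution Nuclear Norm Minimization} (CNNM) model, and Li et al.\ \cite{li2026} proposed a variant with pre-learned convolution eigenvectors. The TCTNN model \cite{shu2025} convolves along time only, and a later model \cite{tidt2025} uses an isometric delay embedding. We leave the TCTNN model and its solver unchanged and improve its guarantee.

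\section{Deterministic Tensor Completion}\label{sec:dtc}

\subsection{T-SVD Framework}
We recall what is needed from \cite{kilmer2011,qin2022}. Tensors are real, while matrices may be complex. We write $X^*$ for the conjugate transpose and $|X|=(X^*X)^{1/2}$. The spectral, Frobenius and nuclear norms are $\norm{X}$, $\norm{X}_F$ and $\norm{X}_*$. For an orthogonal projector $P$, put $P^\perp=I-P$.

For $\X\in\R^{m_1\times\cdots\times m_d}$, let $m=m_3\cdots m_d$ and collect the last $d-2$ indices into one index $g\in\G=\mathbb Z_{m_3}\times\cdots\times\mathbb Z_{m_d}$. Matrices are the case $d=2$, $m=1$. The \textit{Fourier slices} of $\X$ are
\[
\bar X_\omega=\sum_{g\in\G}e^{-2\pi\mathrm i\sum_l\omega_lg_l/m_l}\,\X_{(:,:,g)},\qquad\omega\in\G .
\]
The matrix $\bcirc(\X)$ has $\X_{(:,:,g-g')}$ as its $(g,g')$ block. If $F$ is the unitary DFT matrix of $\G$, then
\begin{equation}\label{eq:diag}
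\bcirc(\X)=(F^*\otimes I)\,\bdiag(\bar X_\omega)\,(F\otimes I).
\end{equation}

\begin{definition}[Ranks and tensor nuclear norm]
The tubal rank of $\X$ is $r=\max_\omega\operatorname{rank}\bar X_\omega$, its multi-rank sum is $r_s=\sum_\omega\operatorname{rank}\bar X_\omega$, and its tensor nuclear norm is
\[
\tnn{\X}=\frac1m\sum_\omega\norm{\bar X_\omega}_*=\frac1m\norm{\bcirc(\X)}_* .
\]
\end{definition}

The t-product $*$ multiplies corresponding Fourier slices. A skinny t-SVD $\M=\mathcal U*\mathcal S*\mathcal V^{\mathrm T}$ of a tensor of tubal rank $r$ is thus a family of SVDs $\bar M_\omega=\bar U_\omega\bar S_\omega\bar V_\omega^*$ in which $\bar U_\omega$ and $\bar V_\omega$ have $r$ orthonormal columns.

\subsection{Deterministic Tensor Completion}
Let $\M$ be observed on a fixed set $\Omega\subseteq[m_1]\times[m_2]\times\G$, and let $\Pomega$ set all other entries to zero. The TNN model is
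\begin{equation}\label{eq:tnn}
\min_{\X}\ \tnn{\X},\quad\text{s.t. }\ \Pomega(\X)=\Pomega(\M).
\end{equation}
The next two definitions, including their normalization, are those used in \cite{shu2025}.

\begin{definition}[Minimum sampling ratio]
The number $\rho(\Omega)$ is the least fraction of observed entries among the horizontal sub-tensors $\M_{(i,:,:)}$ and the lateral sub-tensors $\M_{(:,j,:)}$.
\end{definition}

\begin{definition}[Tensor incoherence conditions]
A tensor $\M$ of tubal rank $r\ge1$ is $\mu$-incoherent if, for all $i$ and $j$,
\begin{equation}\label{eq:inc}
\norm{\mathcal U^{\mathrm T}*\mathring{\mathfrak e}_i}_F^2\le\frac{\mu r}{m_1m},\qquad
\norm{\mathcal V^{\mathrm T}*\mathring{\mathfrak e}_j}_F^2\le\frac{\mu r}{m_2m}.
\end{equation}
Here $\mathring{\mathfrak e}_i$ is the column basis tensor whose only nonzero entry is a one at position $(i,1,0)$.
\end{definition}

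Summing \eqref{eq:inc} over $i$ shows that $\mu\ge m$. For matrices, $\mu$ is the usual coherence. Our analysis weights each missing entry by its leverage instead of merely counting it.

\begin{definition}[Missing leverage]\label{def:lev}
Let $P_\omega$ and $Q_\omega$ be the orthogonal projectors onto the ranges of $\bar M_\omega$ and $\bar M_\omega^*$. The leverage scores of $\M$ are
\[
p_i=\frac1m\sum_\omega(P_\omega)_{ii},\qquad q_j=\frac1m\sum_\omega(Q_\omega)_{jj}.
\]
The lateral and horizontal missing leverages of $(\M,\Omega)$ are
\[
\alpha=\max_j\sum_{\substack{i,g:\\(i,j,g)\notin\Omega}}p_i,\qquad
\beta=\max_i\sum_{\substack{j,g:\\(i,j,g)\notin\Omega}}q_j .
\]
\end{definition}

\subsection{Exact Recovery Guarantee}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\M\in\R^{m_1\times\cdots\times m_d}$ be $\mu$-incoherent with tubal rank $r$, and let $\Omega$ be any sampling set. If
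\begin{equation}\label{eq:new}
\rho(\Omega)>1-\frac{\sqrt2-1}{\mu r},
\end{equation}
then the TNN model \eqref{eq:tnn} has $\M$ as its only minimizer.
\end{theorem}

Compared with \eqref{eq:old}, the admissible missing fraction grows by the factor $2(\sqrt2-1)(r_s+1)$. This factor always exceeds $1.65$, and it is of order $mr$ when all Fourier slices have rank $r$.

Theorem~\ref{thm:main} is a case of a two-parameter result. For $a,b\ge0$, define
\begin{equation}\label{eq:Psi}
\Psi(a,b)=\begin{cases}
\dfrac{1+\sqrt2}{2}\,(a+b),&(a+b)^2\le8ab,\\[2mm]
\max(a,b)+\sqrt{ab},&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:lev}
Let $(\M,\Omega)$ have missing leverages $\alpha,\beta$. Every tensor $\cH$ with $\Pomega(\cH)=0$ satisfies
\begin{equation}\label{eq:growth}
\tnn{\M+\cH}\ge\tnn{\M}+\bigl(1-\Psi(\alpha,\beta)\bigr)\tnn{\cH}.
\end{equation}
Hence $\M$ is the only minimizer of \eqref{eq:tnn} if $\Psi(\alpha,\beta)<1$, and in particular if $\alpha+\beta<2(\sqrt2-1)$.
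\end{theorem}

Theorem~\ref{thm:lev} does not assume incoherence. Large leverage scores do no harm if the corresponding sub-tensors are fully observed. Since \eqref{eq:growth} is quantitative, it also covers data that are only close to a low-rank tensor $\cL$.

\begin{proposition}\label{prop:stable}
Suppose that $(\cL,\Omega)$ has missing leverages $\alpha,\beta$ with $\Psi(\alpha,\beta)<1$. For any $\M$, every minimizer $\hat\X$ of \eqref{eq:tnn} obeys
\[
\tnn{\hat\X-\M}\le\frac{2\tnn{\M-\cL}}{1-\Psi(\alpha,\beta)} .
\]
\end{proposition}

When entries are missing in whole tubes, the condition can be relaxed further.

\begin{proposition}\label{prop:tube}
In the setting of Theorem~\ref{thm:main}, let $\Omega=\Omega_0\times\G$ and
\[
\nu=\max_{\omega,i,j}\max\{m_1(P_\omega)_{ii},\ m_2(Q_\omega)_{jj}\}.
\]
Then $\nu\le\mu r$, and $\M$ is the only minimizer of \eqref{eq:tnn} if $\rho(\Omega)>1-(\sqrt2-1)/\nu$.
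\end{proposition}

\subsection{Optimality of the Threshold}

\begin{theorem}\label{thm:sharp}
In each of the following cases there is a pair $(\M,\Omega)$ with the stated properties for which $\M$ is not a minimizer of \eqref{eq:tnn}.
\begin{enumerate}
\item Given $a,b>0$ with $\Psi(a,b)>1$ and any sufficiently large $m$: the tensor $\M\in\R^{3\times3\times m}$ has tubal rank one, $\alpha\le a$ and $\beta\le b$.
\item Given $c>\sqrt2-1$ and $r\ge1$: the tensor $\M$ has order three and tubal rank $r$, it is $\mu$-incoherent with $\mu<3m/2$, and $\rho(\Omega)>1-c/(\mu r)$.
\item Given $c>\sqrt2-1$, $d\ge2$ and $m_3,\dots,m_d$: the tensor $\M$ has these trailing dimensions and some tubal rank $r$, it is $\mu$-incoherent with $\mu<3m/2$, and $\rho(\Omega)>1-c/(\mu r)$.
\end{enumerate}
\end{theorem}

Thus the curve $\Psi=1$ is the boundary of guaranteed recovery, and the constant in \eqref{eq:new} cannot be increased. Taking $d=2$ in the third part gives the same conclusion for matrices.

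A small example shows how failure occurs below $1/2$. In $\R^3$, let $e=(1,0,0)^{\mathrm T}$, $w=(0,1,1)^{\mathrm T}/\sqrt2$ and $z=\frac35e+\frac45w$. Define $\M\in\R^{3\times3\times6}$ by
\[
\bar M_{\pm1}=ez^{\mathrm T},\quad\bar M_{\pm2}=ze^{\mathrm T},\quad\bar M_0=\bar M_3=ww^{\mathrm T},
\]
and hide only the entry $(1,1,0)$. With the least admissible $\mu$, we have $(1-\rho(\Omega))\mu r=34/75<1/2$. Lowering the hidden entry by $0.1$ reduces the tensor nuclear norm from $1$ to $\frac23\sqrt{0.89}+\frac{1.1}{3}<0.996$.

\section{Multidimensional Time Series Prediction}\label{sec:pred}

\subsection{Temporal Convolution Tensor Nuclear Norm}
Let $\M\in\R^{t\times n_1\times\cdots\times n_p}$ be a series whose last $h\ge1$ time slices are unknown. Let $\Omega$ index the first $t-h$ slices, and put $n=n_1\cdots n_p$. For $x\in\mathbb C^t$ and $k\le t$, let $A_k(x)$ be the $t\times k$ matrix with entries $x_{i-j+1}$, where indices are read modulo $t$.

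\begin{definition}[Temporal convolution tensor \cite{shu2025}]
The tensor $\T_k(\M)\in\R^{t\times k\times n_1\times\cdots\times n_p}$ has the face $A_k(\M_{(:,g)})$ at each spatial index $g$.
\end{definition}

The TCTNN model of \cite{shu2025} is
\begin{equation}\label{eq:tctnn}
\min_\X\ \tnn{\T_k(\X)},\quad\text{s.t. }\ \Pomega(\X)=\Pomega(\M).
\end{equation}
Write $r_\T$, $(r_s)_\T$ and $\mu_\T$ for the tubal rank, multi-rank sum and incoherence of $\T_k(\M)$. The guarantee in \cite{shu2025} requires
\begin{equation}\label{eq:oldpred}
h<\frac{k}{2\mu_\T r_\T((r_s)_\T+1)} .
\end{equation}

\subsection{Exact Prediction Guarantee}
Applying Theorem~\ref{thm:main} to $\T_k(\M)$ already gives exact prediction for $h<(\sqrt2-1)k/(\mu_\T r_\T)$. One can do better, because the perturbations in \eqref{eq:tctnn} are themselves convolution tensors.

Let $r_\omega$ be the rank of the $\omega$-th Fourier slice of $\T_k(\M)$, let $Q_\omega$ be as in Definition~\ref{def:lev} for that tensor, and put $\nu_\omega=k\max_j(Q_\omega)_{jj}$.

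\begin{theorem}\label{thm:pred}
The TCTNN model \eqref{eq:tctnn} has $\M$ as its only minimizer if
\begin{equation}\label{eq:gamma}
\gamma:=\frac hk\max_\omega\Bigl(\nu_\omega+\sqrt{k\,r_\omega\nu_\omega/t}\Bigr)<1 .
\end{equation}
In particular, this holds if
\begin{equation}\label{eq:newpred}
h<\frac{k}{(1+\sqrt{k/t})\,\mu_\T r_\T}.
\end{equation}
\end{theorem}

The bound \eqref{eq:newpred} is at least $(r_s)_\T+1$ times the bound \eqref{eq:oldpred}. For the kernel size $k=t/2$ recommended in \cite{shu2025}, its constant is $2-\sqrt2$. If the projectors $Q_\omega$ all have the same diagonal, then $\nu_\omega\le\mu_\T r_\T/n$, so \eqref{eq:gamma} gains a further factor $n$.

\begin{proposition}\label{prop:predsharp}
Let $k$ divide $t$, and let $r$ be an integer with $k/(1+\sqrt{k/t})<r<k$. There is a real scalar series with $r_\T=r$ and $\mu_\T=1$ that is not a minimizer of \eqref{eq:tctnn} for $h=1$. Hence, for each fixed integer ratio $t/k$, the constant $1/(1+\sqrt{k/t})$ in \eqref{eq:newpred} cannot be increased.
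\end{proposition}

This optimality concerns a constant valid for all $h$ and $n$. We do not claim that \eqref{eq:newpred} is necessary at each longer horizon.

\subsection{Comparison with the CNNM model}
For a scalar series, \eqref{eq:tctnn} coincides with CNNM, and the guarantee of \cite{liu2023} reads $h<k/(4\mu_\T r_\T)$. There is now a single frequency $\omega=0$. The inductive model of \cite[Eq.~(11)]{li2026} reaches $h<k/(2\nu_0)$ in the ideal case where it is given the true convolution eigenvectors of the target. Since $r_0\le\nu_0$ and $k\le t$, that condition implies \eqref{eq:gamma}. For scalar series, CNNM therefore enjoys the same guarantee without this side information.

\section{Conclusion and future directions}\label{sec:conc}
We have determined how large a fraction of each sub-tensor may be missing, in the worst case, before TNN minimization fails. The answer is $(\sqrt2-1)/(\mu r)$ for tensors of every order, matrices included. The same tools remove the multi-rank sum from the exact forecast horizon of the TCTNN model.

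Some questions remain. When $\Psi(\alpha,\beta)=1$, inequality \eqref{eq:growth} shows that the target is a minimizer, but we have not settled its uniqueness. Our counterexamples approach $\sqrt2-1$ as $mr$ grows, so the best constant may be larger when both $m$ and $r$ are fixed. Finally, the lower bounds concern the convex models only and do not limit other estimators.

\appendices

\section{Matrix Inequalities}\label{app:matrix}
The first lemma is the only place where the sparsity of the missing set is used.

\begin{lemma}\label{lem:trace}
Let $P$ be positive semidefinite, and let $H$ be a matrix such that $\sum_{i:H_{ij}\ne0}P_{ii}\le a$ for every column $j$. Then
\[
\tr(P|H^*|)\le a\norm{H}_* .
\]
\end{lemma}

\begin{proof}
Let $P$ be $N\times N$. Replacing $(P,a)$ by $(P+\varepsilon I,a+N\varepsilon)$ and letting $\varepsilon\downarrow0$, we may assume that all $\pi_i:=P_{ii}$ are positive.

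Let $Z$ be any matrix that vanishes wherever $H$ does, and let $\zeta_i$ be the Euclidean norm of its $i$-th row. For any vector $x$, the Cauchy--Schwarz inequality in each column gives
\begin{align*}
\norm{Z^*x}^2&\le\sum_j\Bigl(\sum_{i:H_{ij}\ne0}\pi_i\Bigr)\Bigl(\sum_i\frac{|Z_{ij}|^2|x_i|^2}{\pi_i}\Bigr)\\
&\le a\sum_i\frac{\zeta_i^2}{\pi_i}|x_i|^2 .
\end{align*}
That is,
\begin{equation}\label{eq:ZZ}
ZZ^*\preceq a\diag(\zeta_i^2/\pi_i).
\end{equation}

We use \eqref{eq:ZZ} twice. First take $Z=H$, with row norms $\eta_i$. The square root is operator monotone \cite[Ch.~V]{bhatia1997}, so $|H^*|\preceq\sqrt a\diag(\eta_i/\sqrt{\pi_i})$. As $P\succeq0$,
\begin{equation}\label{eq:step1}
\tr(P|H^*|)\le\sqrt a\sum_i\sqrt{\pi_i}\,\eta_i .
\end{equation}
Next take $Z_{ij}=\sqrt{\pi_i}H_{ij}/\eta_i$, with a zero row when $\eta_i=0$. Then $\zeta_i^2\le\pi_i$, and \eqref{eq:ZZ} gives $\norm Z\le\sqrt a$. Therefore
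\[
\sum_i\sqrt{\pi_i}\,\eta_i=\tr(Z^*H)\le\sqrt a\,\norm H_* .
\]
Substituting into \eqref{eq:step1} finishes the proof.
\end{proof}

The \textit{fidelity} of positive semidefinite matrices $A,B$ is $\Phi(A,B)=\norm{A^{1/2}B^{1/2}}_*$. If $X$ and $Y$ have the same number of columns, their polar decompositions give
\begin{equation}\label{eq:polar}
\norm{XY^*}_*=\norm{\,|X|\,|Y|\,}_*=\Phi(X^*X,Y^*Y).
\end{equation}
The next lemma is known \cite{fuchs1999,powers1970}. We include the proof because we need it without the usual normalization $\tr A=\tr B=1$.

\begin{lemma}[Fuchs--van de Graaf inequalities]\label{lem:fvg}
Let $A,B\succeq0$, $s=\frac12(\tr A+\tr B)$ and $f=\Phi(A,B)$. Then $f\le\sqrt{\tr A\,\tr B}$ and
\[
s-f\le\tfrac12\norm{A-B}_*\le\sqrt{s^2-f^2}.
\]
\end{lemma}

\begin{proof}
Take a full SVD $A^{1/2}B^{1/2}=U\Sigma V^*$, and put $X=A^{1/2}U$ and $Y=B^{1/2}V$. Then $XX^*=A$, $YY^*=B$ and $\tr(X^*Y)=f$. Hence $f\le\norm X_F\norm Y_F=\sqrt{\tr A\,\tr B}$ and $\norm{X\pm Y}_F^2=2(s\pm f)$. The identity
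\[
2(A-B)=(X-Y)(X+Y)^*+(X+Y)(X-Y)^*
\]
yields $\norm{A-B}_*\le\norm{X-Y}_F\norm{X+Y}_F=2\sqrt{s^2-f^2}$.

For the lower bound, let $D=A^{1/2}-B^{1/2}$ and $S=A^{1/2}+B^{1/2}$. Then $S\succeq\pm D$ and $2(A-B)=DS+SD$. If $x_l$ is an orthonormal eigenbasis of $D$ with eigenvalues $\lambda_l$, then
\begin{align*}
\norm{A-B}_*&\ge\sum_l|x_l^*(A-B)x_l|=\sum_l|\lambda_l|\,x_l^*Sx_l\\
&\ge\sum_l\lambda_l^2=2s-2\tr(A^{1/2}B^{1/2}).
\end{align*}
The last expression is at least $2s-2f$.
\end{proof}

With $s=(a+b)/2$, the function \eqref{eq:Psi} can be written as
\begin{equation}\label{eq:var}
\Psi(a,b)=\max_{0\le f\le\sqrt{ab}}\Bigl(s+f+\sqrt{s^2-f^2}\Bigr).
\end{equation}
Indeed, the expression increases on $[0,s/\sqrt2]$ and decreases on $[s/\sqrt2,s]$. The point $s/\sqrt2$ is feasible exactly when $(a+b)^2\le8ab$, and the value there is $(1+\sqrt2)s$. Otherwise the maximum is at $f=\sqrt{ab}$ and equals $s+\sqrt{ab}+|a-b|/2$. By \eqref{eq:var}, $\Psi$ is positively homogeneous and nondecreasing in each argument, and
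\begin{equation}\label{eq:Psibound}
\Psi(a,b)\le\frac{a+b}{2(\sqrt2-1)} .
\end{equation}

\begin{lemma}\label{lem:corner}
Let $P,Q$ be orthogonal projectors and $H$ a matrix of matching size. With $a'=\tr(P|H^*|)$ and $b'=\tr(Q|H|)$,
\[
\norm{P^\perp HQ^\perp}_*-\norm{PHQ}_*\ge\norm H_*-\Psi(a',b').
\]
\end{lemma}

\begin{proof}
Assume $H\neq0$, and let $H=U\Sigma V^*$ be a compact SVD. Put $L=U\Sigma^{1/2}$ and $R=V\Sigma^{1/2}$. Then $H=LR^*$, $L^*L=R^*R=\Sigma$, $LL^*=|H^*|$ and $RR^*=|H|$. Define
\[
A=L^*PL,\qquad B=R^*QR .
\]
These matrices have traces $a'$ and $b'$. Moreover, $\Sigma-A=L^*P^\perp L$ and $\Sigma-B=R^*Q^\perp R$ are positive semidefinite. By \eqref{eq:polar},
\begin{align*}
f:=\norm{PHQ}_*&=\Phi(A,B),\\
\norm{P^\perp HQ^\perp}_*&=\Phi(\Sigma-A,\Sigma-B).
\end{align*}
The two pairs have the same difference up to sign. Let $s=(a'+b')/2$. Apply the lower bound of Lemma~\ref{lem:fvg} to the second pair and then the upper bound to the first:
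\begin{align*}
\norm{P^\perp HQ^\perp}_*&\ge\tr\Sigma-s-\tfrac12\norm{A-B}_*\\
&\ge\norm H_*-s-\sqrt{s^2-f^2}.
\end{align*}
Subtract $f$, and use $f\le\sqrt{a'b'}$ together with \eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $P,Q$ be the orthogonal projectors onto the ranges of $M$ and $M^*$. For every $H$ of the same size as $M$,
\begin{equation}\label{eq:pinch}
\norm{M+H}_*-\norm M_*\ge\norm{P^\perp HQ^\perp}_*-\norm{PHQ}_* .
\end{equation}
If $\sum_{i:H_{ij}\ne0}P_{ii}\le a$ for all $j$ and $\sum_{j:H_{ij}\ne0}Q_{jj}\le b$ for all $i$, then
\begin{equation}\label{eq:matgrowth}
\norm{M+H}_*-\norm M_*\ge(1-\Psi(a,b))\norm H_* .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:pinch} is the standard null space estimate \cite{recht2008}. For any $Z$,
\[
PZQ+P^\perp ZQ^\perp=\tfrac12\bigl(Z+(2P-I)Z(2Q-I)\bigr).
\]
The matrices $2P-I$ and $2Q-I$ are unitary. The two terms on the left have orthogonal column spaces and orthogonal row spaces. Thus $\norm Z_*\ge\norm{PZQ}_*+\norm{P^\perp ZQ^\perp}_*$. Taking $Z=M+H$ and using the triangle inequality gives \eqref{eq:pinch}.

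Lemma~\ref{lem:trace}, applied to $(P,H)$ and to $(Q,H^*)$, gives $a'\le a\norm H_*$ and $b'\le b\norm H_*$. By monotonicity and homogeneity, $\Psi(a',b')\le\Psi(a,b)\norm H_*$. Now \eqref{eq:matgrowth} follows from \eqref{eq:pinch} and Lemma~\ref{lem:corner}.
\end{proof}

\section{Proofs of the Recovery Guarantees}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
Let $M=\bcirc(\M)$ and $H=\bcirc(\cH)$. By \eqref{eq:diag}, the projector onto the range of $M$ is
\[
P=(F^*\otimes I)\bdiag(P_\omega)(F\otimes I).
\]
All entries of $F$ have modulus $m^{-1/2}$, so the diagonal entry of $P$ at $(i,g)$ is $p_i$. Likewise, the projector $Q$ onto the range of $M^*$ has diagonal entry $q_j$ at $(j,g')$.

The entry of $H$ in row $(i,g)$ and column $(j,g')$ vanishes unless $(i,j,g-g')\notin\Omega$. When either of $g,g'$ is fixed and the other runs over $\G$, the difference $g-g'$ runs over $\G$ once. Hence the hypotheses of \eqref{eq:matgrowth} hold with $a=\alpha$ and $b=\beta$. Dividing by $m$ gives \eqref{eq:growth}.

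Every feasible point of \eqref{eq:tnn} has the form $\M+\cH$ with $\Pomega(\cH)=0$, which proves uniqueness when $\Psi(\alpha,\beta)<1$. The last assertion follows from \eqref{eq:Psibound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $P_\omega\preceq\bar U_\omega\bar U_\omega^*$. By Parseval's identity and \eqref{eq:inc},
\begin{equation}\label{eq:plev}
p_i\le\frac1m\sum_\omega(\bar U_\omega\bar U_\omega^*)_{ii}=\norm{\mathcal U^{\mathrm T}*\mathring{\mathfrak e}_i}_F^2\le\frac{\mu r}{m_1m}.
\end{equation}
Similarly, $q_j\le\mu r/(m_2m)$. Write $\rho=\rho(\Omega)$. A lateral sub-tensor misses at most $(1-\rho)m_1m$ entries, and a horizontal one misses at most $(1-\rho)m_2m$. Hence
\[
\alpha,\beta\le(1-\rho)\mu r<\sqrt2-1,
\]
and Theorem~\ref{thm:lev} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\cH=\hat\X-\M$ and $\delta=\tnn{\M-\cL}$. Then $\Pomega(\cH)=0$. Optimality of $\hat\X$ gives
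\[
\tnn{\cL+\cH}\le\tnn{\hat\X}+\delta\le\tnn{\M}+\delta\le\tnn{\cL}+2\delta .
\]
By \eqref{eq:growth} applied to $\cL$, we get $(1-\Psi(\alpha,\beta))\tnn{\cH}\le2\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tube}]
Since $(P_\omega)_{ii}\le mp_i$ and $(Q_\omega)_{jj}\le mq_j$, inequality \eqref{eq:plev} and its counterpart for $q_j$ give $\nu\le\mu r$.

If $\Pomega(\cH)=0$, then every $\bar H_\omega$ vanishes on $\Omega_0$. It therefore has at most $(1-\rho)m_1$ nonzero entries per column and $(1-\rho)m_2$ per row. Apply \eqref{eq:matgrowth} to $(\bar M_\omega,\bar H_\omega)$ with $a=b=(1-\rho)\nu<\sqrt2-1$, and average over $\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

\textit{Part 1.} Put
\[
\kappa=\min\Bigl\{\sqrt2-1,\ \sqrt{\min(a,b)/\max(a,b)}\Bigr\}.
\]
Multiplying $a$ and $b$ by a common factor in $(0,1]$ leaves $\kappa$ unchanged and strengthens the claim. We may therefore assume $1<\Psi(a,b)<1+\kappa$. Define
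\[
\theta_1=\frac{a-\kappa^2b}{1-\kappa^4},\qquad\theta_2=\frac{b-\kappa^2a}{1-\kappa^4}.
\]
These numbers are nonnegative, and they satisfy $\theta_1+\kappa^2\theta_2=a$ and $\kappa^2\theta_1+\theta_2=b$. Their sum is $\theta=(a+b)/(1+\kappa^2)$. We claim that
\begin{equation}\label{eq:theta}
(1+\kappa)\theta=\Psi(a,b).
\end{equation}
The condition $(a+b)^2\le8ab$ is equivalent to $\min(a,b)/\max(a,b)\ge(\sqrt2-1)^2$. If it holds, then $\kappa=\sqrt2-1$ and $(1+\kappa)/(1+\kappa^2)=(1+\sqrt2)/2$. If it fails, then $\theta=\max(a,b)$ and $\kappa\theta=\sqrt{ab}$. This proves \eqref{eq:theta}. In particular, $\theta<1$.

The group $\mathbb Z_m$ contains $\lceil m/2\rceil-1$ disjoint pairs $\{\omega,-\omega\}$ with $\omega\ne-\omega$. As $\theta<1$, we can choose disjoint unions $J_1,J_2$ of such pairs with $|J_l|=2\lfloor\theta_lm/2\rfloor$. Let $\vartheta_l=|J_l|/m\le\theta_l$ and $\vartheta=\vartheta_1+\vartheta_2$. By \eqref{eq:theta}, $(1+\kappa)\vartheta>1$ for all large $m$.

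Let $e=(1,0,0)^{\mathrm T}$, $w=(0,1,1)^{\mathrm T}/\sqrt2$ and $z=\kappa e+\sqrt{1-\kappa^2}\,w$. Define $\M$ by
\[
\bar M_\omega=\begin{cases}ez^{\mathrm T},&\omega\in J_1,\\ ze^{\mathrm T},&\omega\in J_2,\\ ww^{\mathrm T},&\text{otherwise.}\end{cases}
\]
The slices are real and $\bar M_{-\omega}=\bar M_\omega$, so $\M$ is real. Every slice has rank one. Let $\Omega$ omit only the entry $(1,1,0)$. Then
\[
\alpha=p_1=\vartheta_1+\kappa^2\vartheta_2\le a,\quad
\beta=q_1=\kappa^2\vartheta_1+\vartheta_2\le b .
\]
Let $\E$ be the indicator tensor of the missing entry. All its Fourier slices equal $ee^{\mathrm T}$. For $\varepsilon\ge0$, the feasible tensor $\M-\varepsilon\E$ has
\[
\tnn{\M-\varepsilon\E}=\vartheta\sqrt{1-2\kappa\varepsilon+\varepsilon^2}+(1-\vartheta)(1+\varepsilon).
\]
The right derivative at zero is $1-(1+\kappa)\vartheta<0$. So $\M$ is not a minimizer.

\textit{Part 2.} Apply Part 1 with $a=b$ strictly between $\sqrt2-1$ and $\min(c,1/2)$. Then $\kappa=\sqrt2-1$, $\vartheta_1=\vartheta_2$ and
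\[
a\ge p_1=q_1=\frac{(1+\kappa^2)\vartheta}{2}>\frac{1+\kappa^2}{2(1+\kappa)}=\sqrt2-1>\frac13 .
\]
By symmetry the other leverage scores equal $(1-p_1)/2$, so $p_1$ is the largest.

Replace each slice $\bar M_\omega$ by $I_r\otimes\bar M_\omega$, and still omit only $(1,1,0)$. The new tensor has size $3r\times3r\times m$. The objective along the above perturbation changes by a constant, so this tensor is not a minimizer either.

All its Fourier slices have rank exactly $r$. Hence the left sides of \eqref{eq:inc} equal the leverage scores, and \eqref{eq:inc} holds with $\mu=3mp_1<3m/2$. Finally, $1-\rho(\Omega)=1/(3rm)$, which gives $(1-\rho(\Omega))\mu r=p_1<c$.

\textit{Part 3.} Take $\M$ and $\E$ from Part 2 with $r=1$, and call their third dimension $N$. The real $3N\times3N$ matrix $M=\bcirc(\M)$ has rank $N$. As computed in Appendix~\ref{app:main}, its largest row or column leverage score is $p_1$. The matrix $E=\bcirc(\E)$ is diagonal, and $\norm{M-\varepsilon E}_*<\norm M_*$ for small $\varepsilon>0$.

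Now let $m=m_3\cdots m_d$ be the prescribed product. Form the tensor whose face at $g=0$ is $M$ and whose other faces vanish, and hide the support of $E$ in that face. Every Fourier slice equals $M$, so the tubal rank is $r=N$, and \eqref{eq:inc} holds with $\mu=3mp_1<3m/2$. Since $1-\rho(\Omega)=1/(3Nm)$, we again have $(1-\rho(\Omega))\mu r=p_1<c$. Subtracting $\varepsilon E$ from the face $g=0$ preserves feasibility and lowers the objective from $\norm M_*$ to $\norm{M-\varepsilon E}_*$. \qed

\section{Proofs of the Prediction Guarantees}
For $l\in\mathbb Z_t$, let $\phi_l=(e^{2\pi\mathrm il(i-1)/t})_{i=1}^t$, and let $\xi_l\in\mathbb C^k$ consist of its first $k$ entries. The vectors $\phi_l$ form an orthogonal basis of $\mathbb C^t$, and
\begin{equation}\label{eq:conv}
A_k\Bigl(\sum_lc_l\phi_l\Bigr)=\sum_lc_l\,\phi_l\xi_l^* .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
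Let $\Pomega(\cH)=0$, and fix a spatial frequency $\omega$. The spatial DFT commutes with $A_k$. The $\omega$-th Fourier slices of $\T_k(\M)$ and $\T_k(\cH)$ are therefore $M=A_k(x)$ and $H=A_k(y)$ for some $x,y\in\mathbb C^t$, where $y$ has at most $h$ nonzero entries. Since $k\le t$, each row and each column of $H$ has at most $h$ nonzero entries. Let $P$ and $Q=Q_\omega$ project onto the ranges of $M$ and $M^*$.

We have $r_\omega=\tr Q\le\nu_\omega<k$, where the last inequality comes from \eqref{eq:gamma} and $h\ge1$. Write $x=\sum_{l\in\Lambda}c_l\phi_l$ with all $c_l\neq0$. The vectors $\xi_l$, $l\in\Lambda$, are the columns of a Vandermonde matrix with distinct nodes. By \eqref{eq:conv}, $r_\omega=\min(|\Lambda|,k)$, and hence $|\Lambda|=r_\omega$. It follows that $P$ projects onto the span of $\{\phi_l\}_{l\in\Lambda}$ and $Q$ onto the span of $\{\xi_l\}_{l\in\Lambda}$. In particular, $P_{ii}=r_\omega/t$ for all $i$.

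Put $a=hr_\omega/t$ and $b=h\nu_\omega/k$. Lemma~\ref{lem:trace} gives
\[
\tr(P|H^*|)\le a\norm H_*,\qquad\tr(Q|H|)\le b\norm H_* .
\]
As in the proof of Lemma~\ref{lem:corner}, this implies $\norm{PHQ}_*\le\sqrt{ab}\,\norm H_*$.

Write $y=\sum_ld_l\phi_l$. By \eqref{eq:conv}, $PH=\sum_{l\in\Lambda}d_l\phi_l\xi_l^*$, so $PHQ^\perp=0$. Consequently,
\begin{align*}
\norm{P^\perp HQ^\perp}_*&=\norm{HQ^\perp}_*=\norm{\,|H|Q^\perp}_*\\
&\ge\tr(|H|Q^\perp)\ge(1-b)\norm H_* .
\end{align*}
Since $b+\sqrt{ab}\le\gamma$, inequality \eqref{eq:pinch} yields $\norm{M+H}_*\ge\norm M_*+(1-\gamma)\norm H_*$. Averaging over $\omega$ gives
\[
\tnn{\T_k(\M+\cH)}\ge\tnn{\T_k(\M)}+(1-\gamma)\tnn{\T_k(\cH)}.
\]
The map $\T_k$ is injective, so the minimizer is unique.

Finally, the bound on $q_j$ following \eqref{eq:plev}, applied to $\T_k(\M)$, gives $(Q_\omega)_{jj}\le nq_j\le\mu_\T r_\T/k$. Thus $r_\omega\le\nu_\omega\le\mu_\T r_\T$, and \eqref{eq:newpred} implies \eqref{eq:gamma}.
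\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:predsharp}]
In $\mathbb Z_k$, take $J=\{\pm1,\dots,\pm\lfloor r/2\rfloor\}$, and add $0$ if $r$ is odd. Then $|J|=r$ because $r<k$. Let $\Lambda=(t/k)J\subset\mathbb Z_t$. The projector $P$ onto the span of $\{\phi_l\}_{l\in\Lambda}$ is real, since $\Lambda=-\Lambda$. The vectors $\xi_l$, $l\in\Lambda$, are orthogonal, so $Q=k^{-1}\sum_{l\in\Lambda}\xi_l\xi_l^*$ is a projector.

Let $e_t$ be the last coordinate vector of $\R^t$, and take the series $x=Pe_t$. It equals $\sum_{l\in\Lambda}c_l\phi_l$ with $|c_l|=1/t$. By \eqref{eq:conv}, $A_k(x)$ has rank $r$ and range projectors $P$ and $Q$. Their diagonals are constant, so $\mu_\T=1$.

Put $H=A_k(e_t)$. Then $H^*H=I_k$, and \eqref{eq:conv} gives $A_k(x)=PH$ and $H^*PH=(k/t)Q$. The Gram matrix of $A_k(x-\varepsilon e_t)=(P-\varepsilon I)H$ is therefore $(1-2\varepsilon)(k/t)Q+\varepsilon^2I_k$. For $\varepsilon\ge0$,
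\[
\norm{A_k(x-\varepsilon e_t)}_*=r\sqrt{(1-2\varepsilon)k/t+\varepsilon^2}+(k-r)\varepsilon .
\]
The right derivative at zero is $k-r(1+\sqrt{k/t})<0$. Since $x-\varepsilon e_t$ is feasible for $h=1$, the series $x$ is not a minimizer.

Now fix $t/k$ and $c>1/(1+\sqrt{k/t})$. For large $k$ there is an integer $r$ as in the statement with $r<ck$. The series above then satisfies $h=1<ck/(\mu_\T r_\T)$ but is not recovered.
\end{proof}

\end{document}
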